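# THE LIMITS OF LIFTED RLT RELAXATIONS OVER SECOND-ORDER-CONE FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Burer showed that lifted RLT inequalities make the semidefinite relaxation of the two-trust-region subproblem exact in two variables, and they left higher dimensions open. We settle the question for every compact, full-dimensional set $F\subseteq\mathbb R^n$, $n\ge3$, defined by finitely many second-order-cone and linear constraints. The lifted RLT relaxation is exact for all quadratic objectives if and only if $F$ is a tetrahedron or is defined by one second-order-cone constraint and nonintersecting linear constraints. In these cases no lifting is needed. In all other cases a gap remains, even after adding all Kronecker and Lorentz-separability constraints and any finite collection of valid linear matrix inequalities in the variables $(x,X)$. In particular, we determine for which of these sets the convex hull of $\{(x,xx^T):x\in F\}$ is a spectrahedron.

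**Key words.** trust-region subproblem, semidefinite programming, reformulation-linearization technique, spectrahedron

**AMS subject classifications.** 90C20, 90C22, 90C26, 52A20

## 1. Introduction

We consider the nonconvex quadratic program

$$
\text{(QP)}\qquad v^*:=\min_{x\in\mathbb R^n}\ x^TRx+2r^Tx\quad\text{s.t.}\quad \|A_ix+b_i\|\le c_i^Tx+d_i,\quad i\in I,
$$

where $I$ is finite and the feasible set $F$ is compact with nonempty interior. We call such a set a second-order-cone body, or *SOC body*. Examples are polytopes, ellipsoids with linear cuts, and the intersections of two ellipsoids that define the two-trust-region subproblem (TTRS). Semidefinite relaxations of (QP) replace $xx^T$ by a matrix variable $X$. We call a relaxation *exact* for $F$ if its value is $v^*$ for every objective $(R,r)$.

The reformulation-linearization technique (RLT) strengthens the basic relaxation with products of valid linear inequalities. The result is exact for a tetrahedron [2, 12]. It is also exact for an ellipsoid with one linear cut [16], with two parallel cuts [7], or with any number of cuts that do not meet in the ellipsoid [10]. On the other hand, [7] gives instances with a gap for two intersecting cuts and for TTRS. For the three-dimensional cube, a gap survives the addition of the triangle inequalities [9]. For simplices of dimension at least four, no exact semidefinite formulation exists at all [5].

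Yang and Burer [17] strengthened the RLT products by subtracting squares from them while preserving validity. They proved that these *lifted RLT* inequalities close the gap for TTRS when $n=2$. They also extended the inequalities to $n>2$ and left open whether the extension is exact [17, section 5.3]. Later strengthenings in $(x,X)$ include the Kronecker constraints of Anstreicher [1] and, recently, the Lorentz-separability constraints of Burer and Anstreicher [8]. The negative results that we know of concern particular instances or particular sets.

Our aim is to decide exactness for every SOC body and for all of these relaxations at once. Theorem 4.3 gives the following dichotomy for $n\ge3$.

- If $F$ is a tetrahedron, or is defined by one SOC constraint and nonintersecting linear constraints, then the ordinary RLT relaxation is exact.
- For every other SOC body, all the constraints above together leave a gap. Moreover, no finite collection of valid linear matrix inequalities (LMIs) in $(x,X)$ removes it.

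The first statement follows quickly from [2, 10], and the second is our contribution. It shows that the theorem of [17] extends to no nonnested pair of ellipsoids with full-dimensional intersection in any dimension $n\ge3$. It also shows that the theorems of [2, 10], with their limiting cases, cover all SOC bodies in these dimensions that have an exact LMI formulation without auxiliary variables.

Section 2 defines the relaxations. Section 3 magnifies the boundary of $F$ and finds obstructions in two limiting cones. Section 4 determines which SOC bodies avoid both obstructions, and section 5 lists consequences. The study of a convex body through its projective limits goes back to Benzécri [3], and local arguments against semidefinite representations were used by Scheiderer [15]. The proof of Lemma 3.4 uses a quantitative form of the fact that faces of spectrahedra are exposed [14].

### 1.1. Notation and terminology

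Let $\mathcal S^N$ be the space of symmetric $N\times N$ matrices, with trace inner product $\bullet$. We identify linear forms with vectors and quadratic forms with symmetric matrices. A *convex body* is a compact convex set with nonempty interior. For a convex body $F\subseteq\mathbb R^n$, put $N:=n+1$ and

$$
C:=\{(\lambda,\lambda x):\lambda\ge0,\ x\in F\},\qquad Y:=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.
$$

We identify $x$ with $(1,x)$. A form is *valid* if it is nonnegative on $C$.

The homogenization of an SOC constraint has the form $\|Ay\|\le c^Ty$, and $(c^Ty)^2-\|Ay\|^2$ has at most one positive eigenvalue. Hence its solution set, if it has interior points, is either polyhedral or *curved*. Curved means that in suitable linear coordinates it is

$$
Q=\{y:\ y_0\ge\|(y_1,\dots,y_\rho)\|\},\qquad \rho\ge2 .
$$

The associated form $q=y_0^2-y_1^2-\dots-y_\rho^2$ has rank at least three and is therefore irreducible. For an SOC body we fix an irredundant description

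$$
C=Q_1\cap\dots\cap Q_k\cap\{y:\ell_1(y)\ge0,\dots,\ell_m(y)\ge0\},\tag{1}
$$

where the $Q_i$ are curved, with forms $q_i$, and the $\ell_j$ are linear. When $k=1$, the linear constraints are *nonintersecting* if no two of them vanish at a common point of $\operatorname{int}(Q_1)$.

A constraint is *active* on the boundary of its solution set. By irredundancy, each constraint is the only active one at some point of $F$. Likewise, each constraint is violated on a nonempty open set on which all the others hold.

## 2. Relaxations of (QP)

For a closed convex cone $C$, define

$$
\mathrm{CP}(C):=\operatorname{cone}\{yy^T:y\in C\}.
$$

This cone is closed, and it has nonempty interior when $C$ does. If $C$ is the cone over $F$, the slice $Y_{00}=1$ is the convex hull of $\{(x,xx^T):x\in F\}$. Each relaxation below is the same slice of a convex cone of positive semidefinite matrices containing $\mathrm{CP}(C)$. By separation, the relaxation is exact if and only if this cone equals $\mathrm{CP}(C)$.

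### 2.1. Existing relaxations

For an SOC body, let $\mathrm{RLT}(C)$ consist of all $Y\succeq0$ such that $q_i\bullet Y\ge0$ for all $i$ and $a^TYb\ge0$ for all valid linear forms $a,b$. These conditions include the SOCRLT constraints $Ya\in Q_i$ of [7].

A *lifted RLT form* is a valid quadratic form $ab-\sigma$, where $a,b$ are valid linear forms and $\sigma$ is positive semidefinite. This class contains the $q_i$, the RLT products, and the lifted inequalities of [17] for every $n$. Let $\mathrm{LIFT}(C)$ consist of all $Y\succeq0$ such that $f\bullet Y\ge0$ for every lifted RLT form $f$.

### 2.2. The product relaxation

To treat all these constraints together, define

$$
\mathrm{SEP}(C):=\operatorname{cone}\{uv^T+vu^T:u,v\in C\},\qquad \mathrm{PROD}(C):=\{Y\in\mathrm{SEP}(C):Y\succeq0\}.
$$

Suppose linear maps $A$ and $B$ send $C$ into Lorentz cones. For $Y\in\mathrm{PROD}(C)$, the matrix $AYB^T$ is then a sum of matrices $uv^T$ with $u$ and $v$ in those cones. This is the separability constraint of [8], which implies the Kronecker constraint of [1]; see [8, Lemma 7]. The lifted RLT inequalities are implied as well.

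**Proposition 2.1.** *For every convex body, $\mathrm{CP}(C)\subseteq\mathrm{PROD}(C)\subseteq\mathrm{LIFT}(C)$. For an SOC body, also $\mathrm{LIFT}(C)\subseteq\mathrm{RLT}(C)$.*

*Proof.* Only the second inclusion needs an argument. If $f=ab-\sigma$ is a lifted RLT form and $u,v\in C$, then

$$
u^T\sigma v\le\sqrt{\sigma(u)\sigma(v)}\le\sqrt{a(u)b(u)a(v)b(v)}\le\tfrac12\big(a(u)b(v)+a(v)b(u)\big).
$$

Hence $f\bullet(uv^T+vu^T)\ge0$. ∎

We call a closed convex cone $C\subseteq\mathbb R^N$ with nonempty interior *repairable* if there is a linear map $M:\mathcal S^N\to\mathcal S^p$, for some $p\ge0$, such that

$$
\mathrm{CP}(C)=\{Y\in\mathrm{PROD}(C):M(Y)\succeq0\}.\tag{2}
$$

A convex body is repairable if its cone is. The property is invariant under linear isomorphisms of cones. Any finite collection of linear, SOC, and LMI constraints in $(x,X)$ can be collected into one map $M$.

### 2.3. Cases with no gap

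For contrast with the main theorem, we first note that in the plane the exactness found in [17] does not depend on the boundary being elliptical. The argument does not give the explicit generators of [17].

**Proposition 2.2.** *For every convex body in $\mathbb R^2$, $\mathrm{LIFT}(C)=\mathrm{CP}(C)$.*

*Proof.* By duality, it suffices to write each valid form $f$ on $\mathbb R^3$ as a positive semidefinite form plus a lifted RLT form. Assume $f\not\succeq0$.

Suppose $f$ has at most one positive eigenvalue, and write $f=a^2-\sigma$ with $\sigma\succeq0$. If $a$ changed sign on $C$, then $\sigma$ would vanish on the plane $a=0$. Then $f$ would be a valid multiple of $a^2$, contrary to $f\not\succeq0$. So $a$ or $-a$ is valid, and $f$ is a lifted RLT form.

Otherwise $\{f<0\}=\Lambda\cup-\Lambda$ for an open convex cone $\Lambda$. Separation from $C$ gives valid linear forms $a,b$ with $a<0$ on $\Lambda$ and $b<0$ on $-\Lambda$. Thus $ab\ge0$ implies $f\ge0$, and $ab>0$ on $\operatorname{int}(C)$. The S-lemma [13] gives $\lambda\ge0$ with $f-\lambda ab\succeq0$. ∎

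**Proposition 2.3.** *Suppose $F$ is a tetrahedron, or $k=1$ in (1) and the linear constraints are nonintersecting. Then $\mathrm{RLT}(C)=\mathrm{CP}(C)$, and this cone is defined by an LMI in $Y$.*

*Proof.* For a tetrahedron, $C\cong\mathbb R^4_+$. The claim then says that a positive semidefinite, entrywise nonnegative $4\times4$ matrix is completely positive, which is proved in [12]; see also [2].

In the second case, it suffices to show that the conditions

$$
Y\succeq0,\qquad q_1\bullet Y\ge0,\qquad Y\ell_j\in Q_1,\qquad \ell_i^TY\ell_j\ge0\qquad\forall\, i,j\tag{3}
$$

imply $Y\in\mathrm{CP}(C)$. The theorem of [10] gives this implication when $Q_1$ is the cone over a ball and no two cutting hyperplanes meet in the closed ball.

In general, choose coordinates $(y_0,y',z)$ with $Q_1=\{y_0\ge\|y'\|\}$, and put

$$
Q^\varepsilon:=\Big\{y_0\ge\sqrt{(1+\varepsilon)\|y'\|^2+\varepsilon\|z\|^2}\Big\}\subseteq\operatorname{int}(Q_1)\cup\{0\}.
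$$

The cited theorem applies to $Q^\varepsilon$. Let $Y$ satisfy (3), and put $Y':=Y+\delta ee^T$ with $e\in\operatorname{int}(C)$ and $\delta>0$. Then $q_1\bullet Y'>0$ and $Y'\ell_j\in\operatorname{int}(Q_1)$. For small $\varepsilon$, the matrix $Y'$ therefore satisfies (3) with $Q^\varepsilon$ in place of $Q_1$. Hence $Y'\in\mathrm{CP}(C)$, and we let $\delta\to0$. ∎

## 3. Local analysis of the boundary

The results of this section hold for arbitrary convex bodies. We repeatedly use the following observation.

> (K) Let a linear map $M$ take positive semidefinite values on a convex cone $K$. If $z^TM(Y)z=0$ at one relative interior point $Y$ of $K$, then $M(Y')z=0$ for all $Y'\in\operatorname{span}(K)$.

Indeed, $z^TM(\cdot)z$ is linear and nonnegative on $K$, so it vanishes on $K$. Semidefiniteness then gives $M(Y')z=0$ on $K$.

### 3.1. Sections and limits

**Lemma 3.1.** *If $C$ is repairable and a subspace $H$ meets $\operatorname{int}(C)$, then $C\cap H$ is repairable in $H$.*

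*Proof.* Let $M$ satisfy (2). If $Y\in\mathrm{PROD}(C\cap H)$ and $M(Y)\succeq0$, then $Y=\sum y_iy_i^T$ with $y_i\in C$. Each $y_i$ lies in the range of $Y$, and hence in $H$. So the restriction of $M$ satisfies (2) for $C\cap H$. ∎

We write $C_j\to C$ if each point of $C$ is a limit of points $y_j\in C_j$, and every cluster point of any sequence $y_j\in C_j$ lies in $C$.

**Lemma 3.2.** *Suppose $C_j\to C$, the cone $C$ has nonempty interior, and each $C_j$ satisfies (2) with an LMI of size at most $p$. Then so does $C$.*

*Proof.* Fix $Y_1\in\operatorname{int}\mathrm{CP}(C)$. Approximating the vertices of a simplex around $Y_1$ shows that a fixed ball about $Y_1$ lies in $\mathrm{CP}(C_j)$ for all large $j$.

Let $M_j$ be the map for $C_j$. By (K), we may delete the kernel of $M_j(Y_1)$ and then apply a congruence so that $M_j(Y_1)=I$. Since $M_j\succeq0$ on the fixed ball, the maps $M_j$ are bounded. Along a subsequence they have equal size and converge to a map $M$. It satisfies $M(Y_1)=I$ and $M\succeq0$ on $\mathrm{CP}(C)$.

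Let $Y\in\mathrm{PROD}(C)$ with $M(Y)\succeq0$, and let $\delta>0$. Then $Y':=Y+\delta Y_1$ satisfies $Y'\succ0$ and $M(Y')\succ0$. It is also a limit of matrices $Y'_j\in\mathrm{SEP}(C_j)$. For large $j$ we have $Y'_j\succ0$ and $M_j(Y'_j)\succ0$, so $Y'_j\in\mathrm{CP}(C_j)$.

By Carathéodory's theorem, $Y'_j$ is a sum of a fixed number of terms $yy^T$ with $y\in C_j$. The trace bounds these vectors, so passing to a subsequence gives $Y'\in\mathrm{CP}(C)$. Finally, let $\delta\to0$. ∎

If convex bodies $F_j$ converge to a nonempty, possibly unbounded set $F_\infty$, then their cones converge to the closed cone over $F_\infty$. To handle a cluster point with first coordinate zero, add $\delta(1,x_j)$ to the sequence, where $x_j\in F_j$ converges, and let $\delta\to0$.

### 3.2. Two model cones

The first model is a pyramid.

**Lemma 3.3.** *Let $G\subseteq\mathbb R^3$ be the cone over a planar convex body. If $G\times\mathbb R_+$ is repairable, then that body is a triangle or an ellipse.*

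*Proof.* Put $C:=G\times\mathbb R_+$ and

$$
K:=\left\{Y=\begin{pmatrix}U&v\\v^T&\eta\end{pmatrix}\succeq0:\ U\in\mathrm{CP}(G),\ v\in G\right\}.
$$

Then $\mathrm{CP}(C)\subseteq K\subseteq\mathrm{PROD}(C)$. For $\varepsilon>0$, the map $Y\mapsto Y_\varepsilon$ that replaces $(U,v,\eta)$ by $(U,\varepsilon v,\varepsilon^2\eta)$ is an automorphism of both $K$ and $\mathrm{CP}(C)$.

*Step 1: $K=\mathrm{CP}(C)$.* Write the map in (2) as $M(Y)=A(U)+B(v)+\eta E$, and delete the common kernel of its values. We have

$$
A(yy^T)+sB(y)+s^2E\succeq0\qquad\forall\, y\in G,\ s\ge0 .
$$

Let $V$ be the common kernel of the matrices $A(U)$, and put $V_0:=V^\perp$. Dividing by $s$ and letting $s\to0$ shows that the compression of $B(y)$ to $V$ is positive semidefinite for $y\in G$. Let $V_2\subseteq V$ be the common kernel of these compressions, and let $V_1$ be its orthogonal complement in $V$.

Use blocks corresponding to $V_0\oplus V_1\oplus V_2$, and put $\Delta_\varepsilon:=\operatorname{diag}(I,\varepsilon^{-1/2}I,\varepsilon^{-1}I)$. Then

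$$
\lim_{\varepsilon\to0}\Delta_\varepsilon M(Y_\varepsilon)\Delta_\varepsilon=M_0(Y):=\begin{pmatrix}A_{00}(U)&0&B_{02}(v)\\0&B_{11}(v)&0\\B_{02}(v)^T&0&\eta E_{22}\end{pmatrix}.
$$

In particular, $M_0\succeq0$ on $\mathrm{CP}(C)$. Also $E_{22}\succ0$. Indeed, a vector $z\in V_2$ with $z^TEz=0$ has $z^TM(\cdot)z\equiv0$, and so $z=0$ by (K).

Define a linear map $\Phi$ on $\mathcal S^3$ by $\Phi(yy^T)=B_{02}(y)E_{22}^{-1}B_{02}(y)^T$ for $y\in\mathbb R^3$. It preserves positive semidefiniteness. Taking a Schur complement at $Y=(y,1)(y,1)^T$ gives $A_{00}(yy^T)\succeq\Phi(yy^T)$ for $y\in G$. For $Y\in\operatorname{int}(K)$ we have $U\succeq vv^T/\eta$, and therefore

$$
A_{00}(U)\succeq\Phi(U)\succeq\Phi(vv^T)/\eta .
$$

Together with $B_{11}(v)\succeq0$, this gives $M_0(Y)\succeq0$.

In fact $M_0(Y)\succ0$. If $z=(z_0,z_1,z_2)$ is a null vector, then $z^TM_0(\cdot)z\equiv0$ by (K). The terms in $U$ force $z_0=0$, those in $v$ then force $z_1=0$, and the term in $\eta$ forces $z_2=0$.

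Thus $M(Y_\varepsilon)\succ0$ for small $\varepsilon$. By (2), $Y_\varepsilon\in\mathrm{CP}(C)$, and hence $Y\in\mathrm{CP}(C)$. Taking closures completes Step 1.

*Step 2: the shape of the body.* The ellipse of least area containing the body touches it in at least three points [11]. If every boundary point of the ellipse is a contact point, we are done. Otherwise, let $y_1,y_2$ be the endpoints of a maximal open arc with no contact point, and let $y_3$ be a third contact point. As vectors in $\mathbb R^3$, they form a basis.

Given $v=\sum c_iy_i\in G$, the matrix $Y:=\sum_{i=1}^3(y_i,c_i)(y_i,c_i)^T$ lies in $K$. By Step 1, it is a sum of terms $(y,s)(y,s)^T$ with $y\in G$ and $s\ge0$.

The quadratic form of the ellipse is nonnegative on $G$ and orthogonal to $U=\sum y_iy_i^T$. So each $y$ that occurs is a multiple of a contact point. Now multiply the equation of the chord $y_1y_2$ by that of the tangent at $y_3$. With the right sign, this product is nonnegative on the contact points, vanishes among them only at $y_1,y_2,y_3$, and is orthogonal to $U$. So each $y$ is a nonnegative multiple of some $y_i$.

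Since $(y,s)$ lies in the range of $Y$, it is the same multiple of $(y_i,c_i)$. All three indices occur because $U$ has rank three. Therefore $c_1,c_2,c_3\ge0$, and $G=\operatorname{cone}\{y_1,y_2,y_3\}$. ∎

The second model describes two curved surfaces that cross:

$$
W:=\{(w,u,s,t):\ w,s,t\ge0,\ \ ws\ge u^2,\ \ wt\ge u^2\}.
$$

**Lemma 3.4.** *The cone $W$ is not repairable.*

*Proof.* Let $h:=(-2,0,1,1)$ and $H:=h^\perp$, and put

$$
f:=w^2-u^2-\tfrac14(s-t)^2 .
$$

On $W\cap H$ we have $f=st-u^2\ge0$, because $u^2\le w\min\{s,t\}\le st$. For small $\tau\ge0$, consider the following points of $W$:

$$
\gamma_1=(1,0,0,2+4\tau),\quad \gamma_2=(1,0,2+4\tau,0),\quad \gamma_{3,4}=\big(1,\pm(1-\tau),(1-\tau)^2,(1-\tau)^2\big).
$$

Write $Y(\tau):=\sum\gamma_i\gamma_i^T=Y_0+\tau Z+O(\tau^2)$. Direct calculation gives

$$
Y(\tau)h=4\tau(\gamma_1+\gamma_2)+(-4\tau+2\tau^2)(\gamma_3+\gamma_4)=O(\tau^2),\qquad f\bullet Y(\tau)=-4\tau-10\tau^2 .
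$$

Hence $Y_0h=Zh=0$, $f\bullet Y_0=0$, and $f\bullet Z=-4$. In particular, $Y_0$ and $Z$ lie in the span of $\mathrm{CP}(W\cap H)$.

The point $e:=(1,0,1,1)$ lies in $H\cap\operatorname{int}(W)$, and we claim that $ee^T\in\operatorname{int}\mathrm{SEP}(W)$. Otherwise there is a nonzero symmetric $B$ with $y^TBy'\ge0$ on $W\times W$ and $e^TBe=0$. A linear form that is nonnegative on $W$ and vanishes at $e$ is zero. This gives first $Be=0$ and then $By=0$ for all $y\in W$, a contradiction.

Let $Y_1$ be the sum of $ee^T$ and a relative interior point of $\mathrm{CP}(W\cap H)$. Then $Y_1$ lies both in that relative interior and in $\operatorname{int}\mathrm{SEP}(W)$. Suppose $M$ satisfies (2) for $W$, and put

$$
\widehat Y(\tau):=Y_0+\tau Z+\kappa\tau^2Y_1 .
$$

For a large fixed $\kappa$ and all small $\tau>0$, the following statements hold.

- $\widehat Y(\tau)\in\mathrm{SEP}(W)$, since it equals $Y(\tau)+\tau^2(\kappa Y_1+O(1))$.
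- $M(\widehat Y(\tau))\succeq0$. Indeed, $M(Y(\tau))\succeq0$ gives $M(Y_0+\tau Z)\succeq-O(\tau^2)I$. By (K), the matrix $M(Y_0+\tau Z)$ annihilates $\ker M(Y_1)$, and $M(Y_1)$ is positive definite on the orthogonal complement of that kernel.
- $\widehat Y(\tau)\succeq0$, by the same argument with the identity map in place of $M$.

By (2), $\widehat Y(\tau)\in\mathrm{CP}(W)$. Its range lies in $H$, so it belongs to $\mathrm{CP}(W\cap H)$. But $f\bullet\widehat Y(\tau)=-4\tau+O(\tau^2)<0$, a contradiction. ∎

### 3.3. Faces, vertices, and creases

A boundary point $x^0$ of a convex body $F\subseteq\mathbb R^3$ is a *curved crease point* if $F=\{f_1\ge0,\ f_2\ge0\}$ near $x^0$, where:

- $f_1$ and $f_2$ are $C^2$, vanish at $x^0$, and have independent gradients there;
- $d^T\nabla^2f_i(x^0)d<0$ for $i=1,2$, where $d\ne0$ is orthogonal to both gradients.

**Proposition 3.5.** *Let $F\subseteq\mathbb R^3$ be a repairable convex body.*

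(i) *Every two-dimensional face of $F$ is a triangle or an ellipse.*

(ii) *If $F$ is a polytope, then it is a tetrahedron.*

(iii) *$F$ has no curved crease point.*

*Proof.* In each part we apply Lemma 3.2 to affine images of $F$ as $\varepsilon\to0$.

(i) Let the face be $F_0=F\cap\{x_3=0\}$, with $x_3\ge0$ on $F$. The images of $F$ under $x\mapsto(x_1,x_2,x_3/\varepsilon)$ converge to $F_0\times\mathbb R_+$. The closed cone over this set is $\operatorname{cone}(F_0)\times\mathbb R_+$, so Lemma 3.3 applies.

(ii) Place a vertex at the origin. Then $F/\varepsilon$ converges to the tangent cone $T$, and the closed cone over $T$ is $\mathbb R_+\times T$. By Lemma 3.3, every vertex lies on exactly three edges. By (i), every facet is a triangle. Euler's formula now gives four vertices.

(iii) Rescale $f_1$ and $f_2$ by positive constants, and choose affine coordinates $(u,s,t)$ centered at $x^0$, so that the linear parts are $s$ and $t$ and the coefficient of $u^2$ in each Taylor expansion is $-1$. Uniformly on bounded sets,

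$$
\varepsilon^{-2}f_1(\varepsilon u,\varepsilon^2s,\varepsilon^2t)\to s-u^2,\qquad \varepsilon^{-2}f_2(\varepsilon u,\varepsilon^2s,\varepsilon^2t)\to t-u^2 .
$$

The corresponding images of $F$ converge to $\{s\ge u^2,\ t\ge u^2\}$. The closed cone over this set is $W$, contradicting Lemma 3.4. ∎

## 4. Global analysis of the feasible set

Until Theorem 4.3, let $F\subseteq\mathbb R^3$ be a repairable SOC body with description (1). The *patch* $P_i$ is the set of points of $F$ at which $Q_i$ is the only active constraint. The *facets* are the sets $F\cap\{\ell_j=0\}$, and the *rim* of a facet is its relative boundary.

Triangulate the sphere $\operatorname{bd}(F)$ semialgebraically so that the set of active constraints is constant on each open simplex [4, Theorem 9.2.1]. After subdivision, each open edge is a regular analytic arc. We call the open two-dimensional simplices *cells*. Distinct constraints lie on distinct irreducible surfaces, so each cell lies in exactly one patch or facet.

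We need one fact about convex sets.

> (L) If, near $x^0\in\operatorname{bd}(F)$, every boundary point of $F$ lies in $\bigcup_{i\in J}\operatorname{bd}(Q_i)$, then $F$ coincides with $\bigcap_{i\in J}Q_i$ near $x^0$.

Otherwise, join a nearby point of $\bigcap_{i\in J}Q_i$ outside $F$ to a nearby interior point of $F$. The segment crosses $\operatorname{bd}(F)$ at a point interior to all these $Q_i$, a contradiction.

**Lemma 4.1.** *An edge that separates cells of two different patches is straight.*

*Proof.* Suppose an edge between $P_1$ and $P_2$ is not straight, and parametrize it by $y(\tau)=(1,x(\tau))$. Restrict to a subarc on which the gradients $q_1y$ and $q_2y$ are nonzero.

We have $q_i(y)=0$ and $y^Tq_i\dot y=0$. Since $q_i$ has only one positive eigenvalue, it follows that $q_i(\dot y)\le0$. Equality means that the tangent line lies in $\{q_i=0\}$. This is impossible if $q_i$ has rank four. If $q_i$ has rank three, equality on an interval confines the arc to one ruling. After passing to a subarc, we therefore have $q_i(\dot y)<0$ for $i=1,2$.

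By (L) and Proposition 3.5(iii), the gradients are parallel along this subarc, say $q_2y(\tau)=\lambda(\tau)q_1y(\tau)$. Symmetry of the two matrices gives

$$
\big(\lambda(\tau)-\lambda(\tau')\big)\,y(\tau')^Tq_1y(\tau)=0 .
$$

For $\tau'\ne\tau$ close to $\tau$, the last factor equals $-\tfrac12q_1\big(y(\tau)-y(\tau')\big)>0$. So $\lambda$ is constant.

The kernel of $q_2-\lambda q_1$ now contains a nonstraight arc, so it has dimension at least three. Hence this form has rank at most one and does not change sign. Also $\lambda>0$, because both gradients are positive on $\operatorname{int}(C)$. But then $q_2-\lambda q_1$ is positive on $P_1$ and negative on $P_2$, a contradiction. ∎

**Proposition 4.2.** *If $F\subseteq\mathbb R^3$ is a repairable SOC body with $k\ge1$, then $k=1$ and the linear constraints are nonintersecting.*

*Proof.* We distinguish two cases.

*Case 1: some $q_i$, say $q_1$, has rank three.* Choose coordinates $(y',z)$ with $Q_1=L\times\mathbb R$, where $L\subseteq\mathbb R^3$ is the Lorentz cone. Put $e_z:=(0,1)$ and $c(\theta):=(1,\cos\theta,\sin\theta)$. Since $P_1\ne\emptyset$, the interval $\{z:(c(\theta),z)\in C\}$ has positive length for all $\theta$ in some open interval.

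Suppose $e_z\notin C$. Then the upper endpoint $z_+(\theta)$ is finite, and a second constraint is active at $(c(\theta),z_+(\theta))$. The endpoints depend semialgebraically on $\theta$. On a smaller interval they are therefore continuous, and the upper endpoints trace part of an edge. This edge is not straight, because it projects onto a circular arc.

The points just below the upper endpoints show that one adjacent cell lies in $P_1$. The other adjacent cell is not in $P_1$, by (L) and the maximality of $z_+$. By Lemma 4.1, it lies in a facet. The rim of this facet contains a nonstraight arc, so the facet is an ellipse by Proposition 3.5(i).

The plane of the facet contains an arc that projects onto a circular arc, so its constraint has the form $z\le\alpha_+(y')$ with $\alpha_+$ linear. In that plane the rim shares an arc with the conic $q_1=0$, so the two coincide. Thus

$$
(y',\alpha_+(y'))\in C\qquad\forall\,y'\in L .
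$$

In the same way, either $-e_z\in C$, or (1) contains a constraint $z\ge\alpha_-(y')$ with $(y',\alpha_-(y'))\in C$ for all $y'\in L$. At least one of the two constraints exists because $C$ is pointed. Convexity now gives

$$
C=\{(y',z):\ y'\in L,\ \alpha_-(y')\le z\le\alpha_+(y')\},
$$

where an absent bound is omitted. By irredundancy, (1) has no other constraints. If both bounds occur, then $\alpha_+-\alpha_-$ is nonzero and nonnegative on $L$, hence positive on $\operatorname{int}(L)$. So the linear constraints are nonintersecting.

*Case 2: every $q_i$ has rank four.* No surface $q_i=0$ contains a segment. By Lemma 4.1, cells of different patches never share an edge.

Consider a cell that shares an edge with a cell of a triangular facet but is not in that facet. The common edge is straight, so this cell lies neither in a patch nor in an elliptical facet. Hence it lies in another triangular facet. If a triangular facet existed, it would follow that all cells lie in triangular facets, contradicting $P_1\ne\emptyset$.

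All facets are therefore ellipses, and two facets share at most one point. If they do share a point, their planes meet in the common tangent line of the two rims. Three facets cannot share a point: their planes would contain one line, and one of the three constraints would be redundant.

Let $\Sigma$ be $\operatorname{bd}(F)$ with the relative interiors of the facets removed. It is connected, since a path through a facet can be rerouted along the rim. It is also the union of the closures of the patches, since only finitely many rim points belong to two facets.

Suppose $k\ge2$. Then the closures of two patches, say $P_1$ and $P_2$, share a point, which must be a vertex of the triangulation. Consider the cycle of cells around this vertex. The cells of any one facet are consecutive, because the facet is a triangulated disk. At most two facets occur, and different patches are never adjacent. Hence exactly two facets occur, say those of $\ell_1$ and $\ell_2$, and the two gaps between them are filled by $P_1$ and $P_2$, respectively.

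Each of the two rims thus shares an arc with both quadrics, and so lies in both. On the plane $\ell_1=0$, the forms $q_1$ and $q_2$ are then positive multiples of each other. This gives $q_2-\lambda q_1=\ell_1\ell$ with $\lambda>0$ and $\ell$ linear. The form $\ell$ vanishes on the second rim, so

$$
q_2-\lambda q_1=\mu\,\ell_1\ell_2
$$

for some $\mu\in\mathbb R$. Evaluation on $P_1$ gives $\mu>0$, whereas evaluation on $P_2$ gives $\mu<0$. Hence $k=1$.

Every rim now lies in $\operatorname{bd}(Q_1)$, so each facet is the whole section of $Q_1$ by its plane. Facets meet only on their rims, so the linear constraints are nonintersecting. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $n\ge3$, and let $F\subseteq\mathbb R^n$ be an SOC body with irredundant description (1). The following are equivalent.*

(i) *Either $n=3$ and $F$ is a tetrahedron, or $k=1$ and the linear constraints are nonintersecting.*

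(ii) *$\mathrm{RLT}(C)=\mathrm{CP}(C)$.*

(iii) *$\mathrm{LIFT}(C)=\mathrm{CP}(C)$.*

(iv) *$\mathrm{PROD}(C)=\mathrm{CP}(C)$.*

(v) *The convex hull of $\{(x,xx^T):x\in F\}$ is a spectrahedron, that is, the solution set of an LMI in $(x,X)$.*

(vi) *$F$ is repairable.*

*Proof.* Proposition 2.3 shows that (i) implies (ii) and (v). Proposition 2.1 gives (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). Each of (iv) and (v) implies (vi).

It remains to derive (i) from (vi). For $n=3$, this is Propositions 3.5(ii) and 4.2. So let $n\ge4$. By Lemma 3.1, these propositions apply to $C\cap H$ for every four-dimensional subspace $H$ that meets $\operatorname{int}(C)$.

*The case $k=0$ is impossible.* Take a three-dimensional section of a facet of $F$ through its relative interior. In this 3-polytope, a plane that strictly separates the endpoints of one edge from the other vertices crosses at least four edges. The resulting polygon has at least four vertices. It is a facet of the section of $F$ spanned by the polygon and an interior point of $F$. This contradicts Proposition 3.5(ii).

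*The case $k\ge2$ is impossible.* For $i=1,2$, let $O_i$ be a nonempty open set on which $Q_i$ is the only violated constraint. The subspaces $H$ that meet $\operatorname{int}(C)$, $O_1$, and $O_2$ form a nonempty open family. For a generic member, every $q_i|_H$ has rank at least three. Then $Q_1\cap H$ and $Q_2\cap H$ are curved, and neither can be dropped from the description of $C\cap H$. This contradicts Proposition 4.2.

*Hence $k=1$.* Suppose $\ell_1$ and another linear constraint vanish at a common point of $\operatorname{int}(Q_1)$. Move toward that point from a point of $C$ at which only $\ell_1$ is active, and stop when a second constraint, say $\ell_2$, becomes active. This gives $y\in C\cap\operatorname{int}(Q_1)$ with $\ell_1(y)=\ell_2(y)=0$.

Choose a generic $H$ among those that contain $y$ and meet $\operatorname{int}(C)$ and $O_1$. Then $\ell_1|_H$ and $\ell_2|_H$ are independent. Since $q_1(y)>0$, the form $q_1|_H$ has rank at least three. By Proposition 4.2, an irredundant description of $C\cap H$ has at most one active constraint at $y$, so $C\cap H$ has at most one supporting hyperplane there. But $\ell_1$ and $\ell_2$ give two. Hence the linear constraints are nonintersecting. ∎

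## 5. Consequences

We first return to the question in [17].

**Corollary 5.1.** *Let $n\ge3$, and let $F$ be a full-dimensional intersection of two ellipsoids in $\mathbb R^n$, neither of which contains the other. Strengthen the basic semidefinite relaxation by all lifted RLT, Kronecker, and Lorentz-separability constraints, and by any finite collection of valid LMIs in $(x,X)$. The resulting bound is strictly below $v^*$ for a nonempty open set of objectives.*

*Proof.* Here $k=2$, so $F$ is not repairable. The relaxation therefore contains a point outside the compact convex hull of $\{(x,xx^T):x\in F\}$. The objectives that strictly separate this point from the hull form a nonempty open set. ∎

The same conclusion holds for a product of two balls, each of dimension at least two, which is the feasible set in [8, section 4.1]. Its description also has $k=2$.

**Corollary 5.2.** *For a full-dimensional polytope $F\subseteq\mathbb R^n$ with $n\ge2$, the convex hull of $\{(x,xx^T):x\in F\}$ is a spectrahedron if and only if $F$ is a polygon or a tetrahedron.*

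*Proof.* For $n\ge3$, apply Theorem 4.3. For a polygon, Propositions 2.1 and 2.2 give $\mathrm{CP}(C)=\mathrm{PROD}(C)$, and $\mathrm{SEP}(C)$ is polyhedral. ∎

Thus no finite list of linear, SOC, or semidefinite cuts in $(x,X)$ completes the description for the three-dimensional cube studied in [9].

**Corollary 5.3.** *For $n\ge3$, the convex bodies in $\mathbb R^n$ for which the product relaxation is exact form a closed, nowhere dense set in the Hausdorff metric. In particular, those for which the lifted RLT relaxation is exact form a nowhere dense set.*

*Proof.* Closedness is Lemma 3.2 with $p=0$. Polytopes other than tetrahedra are dense, and Theorem 4.3 excludes them. ∎

These results do not rule out exact formulations with auxiliary variables. Such formulations exist for three-dimensional polytopes [2] and for the intersection of two balls [6]. For $n\ge3$, Theorem 4.3 shows that the auxiliary variables cannot all be eliminated, unless the polytope is a tetrahedron or the balls are nested. We have not bounded the size of the gaps, and we have not classified the repairable convex bodies outside the class of SOC bodies.
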